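# Attention Sinks That Depth Cannot Remove: When 'Catch, Tag, Release' Is Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Khan and Papyan showed that a transformer can average the numbers after a separator by turning the separator into an attention sink that tags them. They left open whether it has to. We prove that it does, at every fixed depth, unless its weights or activations grow polynomially with the context length $T$. More generally, an edit inside a long homogeneous passage can affect a distant output only by creating a sink that catches $T^{1-o(1)}$ tokens, all of which are shifted by a common vector. The result allows MLPs, rotary encodings, sliding windows, query-key normalization and gating. We then determine exactly which discrete tasks need sinks, for models without positional encodings and, when the task has a filler token, for all the models above. There are three classes. At depth $L$, the total attention that some token must receive is $O(\log T)$, roughly $T^{1/L}$, or $T^{1-o(1)}$. Broadcasting the first token belongs to the second class, and noticing a separator belongs to the third. Depth can therefore dissolve a first-token sink, but it cannot dissolve a separator sink.

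## 1 Introduction

### 1.1 Town Criers and Telephone Trees

News can reach a town in two ways. Everyone can listen to one crier, or each person can phone a few others. The telephone tree spreads the work, but only if people know in advance where they stand in it. Tokens face the same choice. A token near the start of a prompt can tell that it is early, so it can act as a relay for the first token. A token just after a mid-sequence separator cannot tell where it stands until it looks for the separator. Every token that resembles it will then look as well.

### 1.2 Sinks Beyond the First Token

Attention sinks were first documented at the start of the prompt (Xiao et al., 2024; Gu et al., 2025). Zhang, Khan and Papyan (2025) proposed a function for those that appear later. A sink *catches* the attention of subsequent tokens, *tags* them with a shared direction, and *releases* them for use in deeper layers. They proved that this mechanism suffices for one task in a two-layer model. They also noted that solutions with neither sinks nor outlier features had not been ruled out.

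### 1.3 Are Attention Sinks Necessary?

The available evidence is of three kinds.

- **Necessary for switching a head off.** Ran-Milo (2026) and Súkeník et al. (2026) prove that softmax heads need a first-token sink to output zero on certain tasks.
- **Removable by changing the architecture.** ReLU attention solves Ran-Milo's task without a sink, and gating suppresses first-token sinks in practice (Qiu et al., 2025).
- **Persistent when they broadcast.** Fesser et al. (2026) observe in vision transformers that gating removes the sinks that switch heads off, while sinks that broadcast information become more frequent.

### 1.4 Open Questions

**Q1:** *Is 'catch, tag, release' forced on a deep network, or is it one solution among many?*

**Q2:** *Which tasks need sinks?* Ran-Milo (2026) asks for such a characterization.

**Q3:** *Do later sinks differ in kind from first-token sinks?*

**Q4:** *How many sinks does a task need?*

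### 1.5 Contributions

We answer these questions for long contexts and for models whose weights grow subpolynomially.

**A1:** The mechanism is forced, at any depth and with any of the architectural features listed in the abstract (Section 3).

**A2:** Tasks fall into three explicit classes. Sinks of nearly linear size are unavoidable exactly when a token keeps mattering however often it has already appeared (Section 4).

**A3:** They do. A sink that broadcasts the first token shrinks to about $T^{1/L}$ at depth $L$. A sink that announces a separator stays at $T^{1-o(1)}$ (Section 4.3).

**A4:** Tracking a system whose state changes are irreversible takes one sink per change, and no other sinks are needed (Section 5).

## 2 Measuring the Load on a Token

**Task:** Fix a finite vocabulary $\Sigma$. A *task* is a function $f$ from nonempty words to a finite set of integers. A model *solves $f$ up to length $T$* if, on every prompt of at most $T$ tokens, its last output is within $1/3$ of $f$. A token $\square$ is a *filler* for $f$ if $f(u\square v)=f(uv)$ whenever $v$ is nonempty.

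**Model:** A transformer has depth $L\ge1$, $H$ heads per layer, a window $W\ge0$, and rotary frequencies $\omega\in(\mathbb R/\mathbb Z)^\nu$. Position $0$ holds [BOS]. The state $h_i^0$ is the embedding of token $x_i$, and states at negative positions are zero. Each head of layer $\ell$ has its own score function $S$ and value function $V$, and computes

$$A_{ij}=\operatorname*{softmax}_{0\le j\le i}\,S\big(h_i^{\ell-1},h_j^{\ell-1},(i-j)\omega\big),\qquad z_i=\sum_{j\le i}A_{ij}V(h_j^{\ell-1}).$$

The layer then sets

$$h_i^\ell=F_\ell\big(h_{i-W}^{\ell-1},\dots,h_i^{\ell-1};\,z_i^{(1)},\dots,z_i^{(H)}\big).$$

The output at $i$ is the first coordinate of $h_i^L$. The model is *position-free* if $W=\nu=0$.

**Gain:** Vectors carry the Euclidean norm, and $\|\cdot\|_{\mathbb T}$ is the sup-distance to $0$ on the torus. The model has *gain* $\Lambda\ge4$ if the embeddings and all maps $S,V,F_\ell$ are bounded by $\Lambda$, and moving each argument of such a map by at most $\varepsilon$ moves its value by at most $\Lambda\varepsilon$.

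A *family* has one model for each $T$. It is *tame* if $L,W,\nu$ are fixed and $\Lambda,H\le T^{o(1)}$. We place no separate restriction on the width.

**Scope:** The maps $S,V,F_\ell$ absorb residual connections, MLPs, normalization, gates and sliding-window heads. A standard transformer of fixed depth has gain $B^{O(1)}$ if its dimensions, weights and inverse normalization epsilon are at most $B$.

Our lower bounds never use [BOS]. They hold with any fixed block of start tokens, or none, and they locate the sink on a token of the prompt. They therefore also cover sigmoid attention with row sums at most $B$. To see this, use the log-sigmoid as the score, add a dummy start token of score $0$, and let $F_\ell$ divide by the dummy's weight. The resulting softmax weights are no larger than the sigmoid weights.

**Load:** The *load* of token $j$ in a head is $\sum_iA_{ij}$. Dividing by the number of positions from $j$ onward gives the sink score used by Zhang et al. Uniform attention produces loads $O(\log T)$, and a full sink has load of order $T$. The load $\mu(T)$ of a family is the maximum over heads, tokens and prompts of length at most $T$.

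## 3 Establishing the Necessity of 'Catch, Tag, Release'

### 3.1 Setup

Put $r=LW$ and $\eta=\Lambda^{-14L}$. Positions $i,i'$ are *alike* if the $r+1$ tokens ending at them agree and $\|(i-i')\omega\|_{\mathbb T}\le\eta$. In a position-free model, this just means that they hold the same token.

**Background:** Let the prompt $x$ consist of an arbitrary prefix followed by a passage $y$, whose positions we number $1,\dots,3N$. The passage is *$D$-recurrent* if, for every integer $P\ge\sqrt N/2$, each position $i$ is alike to

- at least $P/D$ of the $P$ positions just before it, and
- at least $P/D$ of the $P$ positions just after it.

Each condition is required only when $i$ and those $P$ positions lie in $(r,3N]$.

**Edit:** Obtain $x'$ by overwriting $s$ consecutive tokens of $y$, starting at some $t\in(N,2N]$. The *zone* $Z=[t,t+s-1+r]$ contains every position that the edit can reach through windows alone. Primes denote quantities computed on $x'$.

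### 3.2 Main Result

> **Theorem 3.1 (Necessity).** Let $D\ge\max(1/\eta,\,s+r)$ be an integer, let $N\ge D^{6L+6}$, and let $y$ be $D$-recurrent. Suppose that, in some layer, the edit moves a state outside $Z$ by at least $1/\Lambda$. Then there are a layer $\ell$, a set $J$ of at least $N/D^{3L+5}$ later positions, and a vector $\tau$ with $\|\tau\|\ge1/D$ such that the following hold.
>
> - **Catch:** In some head of layer $\ell$, a single token $j\in Z$ has $A'_{ij}\ge D^{-2}$ for all $i\in J$. Its load is at least $N/D^{3L+7}$.
> - **Tag:** For every $i\in J$, the displacement $h_i'^{\,\ell}-h_i^\ell$ is within $\|\tau\|/100$ of $\tau$. One layer earlier, its norm was below $\|\tau\|/100$.
> - **Release:** The edit reaches the rest of the prompt only through such sinks. Run $x'$ layer by layer, and in each head keep masking any token of $Z$ whose load is at least $N/D^{3L+7}$. Then no state outside $Z$ moves by as much as $1/\Lambda$.

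The proof is in Appendix B. It considers the first layer in which some token outside the zone notices the edit. Until then, that token was indistinguishable from many others. They must all attend as it does and move as it does.

### 3.3 Applying the Theorem to Random Text

Recurrence is typical.

**Proposition 3.2.** *Fix a tame family, a set $\Gamma\subseteq\Sigma$ and $\rho>0$, and let $N=\Theta(T)$. Draw the tokens of $y$ from $\Gamma$, with every element of $\Gamma$ having conditional probability at least $\rho$ given the past. Then there is $D=T^{o(1)}$ such that $y$ is $D$-recurrent with probability $1-o(1)$.*

This includes constant passages. If the gain is polylogarithmic, then so is $D$, and Theorem 3.1 gives a load of $T/\operatorname{polylog}T$.

We can now settle the question for the task of Zhang et al.

**Corollary 3.3.** *Suppose a tame family outputs the average of the numbers after [SEP] with error $o(1)$. Let $T=3N$, and draw independent bits with mean $1/4$ in the first $2N$ positions and mean $3/4$ in the rest. With probability $1-o(1)$, the following holds for all but $o(N)$ positions $t\in(N,2N]$. Placing [SEP] at $t$ creates a sink in $[t,t+r]$ that has load $T^{1-o(1)}$ and tags $T^{1-o(1)}$ tokens. When $W=0$, the sink is [SEP] itself.*

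A bound on the gain is essential in Theorem 3.1. Uniform attention gives a separator weight at least $1/(T+1)$. With gain $T^\epsilon$, another $\lceil1/\epsilon\rceil+1$ layers of multiplying and clipping turn this weight into a bit, and no sink appears.

## 4 Classifying the Tasks That Need Sinks

### 4.1 Setup

Consider the following properties of a task $f$ and an integer $K$. They are required for all tokens $c$ and words $u,v$.

- **(F1)** If $u$ contains $c$ at least $K$ times and $v$ is nonempty, then $f(ucv)=f(uv)$.
- **(F2)** If $uc$ contains $c$ at least $K$ times, then $f(ucvc)=f(uc)$.
- **(F3)** If $uc$ contains $c$ at least $K$ times, then $f(uc)$ depends only on $c$.

The first says that further copies of a familiar token do not affect later answers. The second says that the answer given at a familiar token no longer changes. We call $f$ *front-loaded* if (F1) and (F2) hold for some $K$, and *fading* if all three hold for some $K$.

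### 4.2 Main Result

> **Theorem 4.1 (Trichotomy).** Let $f$ be any task. Assume that the models are position-free or that $f$ has a filler.
>
> 1. **No sinks.** If $f$ is fading, then for every $L\ge3$ a tame family of depth $L$ solves it with $\mu(T)=O(\log T)$.
> 2. **Sinks that depth removes.** If $f$ is front-loaded but not fading, every tame family of depth $L$ that solves it has $\mu(T)\ge T^{1/L-o(1)}$. For every $L\ge4$, some such family has $\mu(T)=O(T^{1/(L-3)}\log T)$.
> 3. **Sinks that depth cannot remove.** If $f$ is not front-loaded, every tame family of any depth that solves it has $\mu(T)=T^{1-o(1)}$. A load of this size occurs on a token beyond position $T/4$.
>
> The families constructed in 1 and 2 are position-free and have gain $O(\log T)$.

The proof is in Appendix D. The theorem exhibits a gap. If a tame family solves a task with load $T^{0.99}$, then a deeper one solves it with load $T^{0.01}$.

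### 4.3 Comparing First-Token and Later Sinks

| Answer required at each position | Class | Load at depth $L$ |
|---|---|---|
| Is this token appearing for the first time? | 1 | $O(\log T)$ |
| What was the first token? | 2 | from $T^{1/L-o(1)}$ to $T^{1/(L-3)+o(1)}$ |
| Has [SEP] appeared? | 3 | $T^{1-o(1)}$ |

The last two tasks both send one token's information to every later position. They differ in where that token can sit. The start of the prompt supports a telephone tree, and the middle does not.

## 5 Counting the Sinks

Some tasks in the third class have no tame solution at all. The next result gives a large collection that do, and determines how many sinks they need.

Take a finite automaton whose only cycles are self-loops, with a token $\square$ that loops at every state. Let $k\ge1$ be the largest number of state changes in any run. The task is to output the current state. Counting separators up to $k$ is an example.

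> **Theorem 5.1 (Sink Count).** Every tame family that solves this task has, on some prompt, $k$ distinct tokens of load $T^{1-o(1)}$. Conversely, a position-free tame family solves it so that every token has load $O(\log T)$, except for the at most $k$ tokens where the state changes.

The proof is in Appendix E. The optimal model has no sink on [BOS].

## 6 Additional Related Works

**Necessity of Sinks.** The closest results are those of Ran-Milo (2026) and Súkeník et al. (2026). They concern the first token and the production of a zero output. Ran-Milo's multilayer theorem is for attention-only models and guarantees one query that attends to the sink. Our bounds concern later tokens, allow MLPs and gates, and guarantee a nearly linear number of queries. Fesser et al. (2026) show that a dominant broadcast sink yields an update of approximately rank one. Theorem 3.1 derives both the sink and the shared update from the model's behavior.

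**Sensitivity and Automata.** Tracking a perturbation layer by layer goes back to Hahn (2020), and Barbero et al. (2025) relate such bounds to sinks. Chiang and Cholak (2022) use scores of order $\log T$ to keep attention sharp. Counting through the weight on [BOS] is a device of Weiss et al. (2021). Li and Cotterell (2025) characterize fixed-precision transformers by automata whose only cycles are self-loops, and Li and Cotterell (2026) add local attention. Those works ask what can be computed, whereas we ask which attention patterns a computation requires.

Two further steps adapt classical ideas. Appendix D.1 is a pumping argument in the style of Jaffe (1978). Appendix D.3 follows the growth of an affected set, as in lower bounds for parallel machines (Cook et al., 1986).

## 7 Conclusion

In a long homogeneous passage, 'catch, tag, release' is the only way for a tame transformer to make a local event matter at a distance. The tasks that force such sinks have a simple exact description. This suggests treating the two kinds of sink separately. Depth can disperse a sink that broadcasts the first token. Removing a separator sink requires polynomial gain or a mechanism outside the model studied here.

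## A Comparing Two Positions

Set $G=5\Lambda^3$ and $\varepsilon_\ell=\Lambda^{-1}(400G)^{\ell-L}$ for $0\le\ell\le L$. Since $400G^2=10^4\Lambda^6\le\Lambda^{13}$,

$$G^L\eta\le\varepsilon_0\le\dots\le\varepsilon_L=1/\Lambda\le1/4.\tag{1}$$

**Lemma A.1 (One layer).** *Consider layer $\ell$ at two positions, in the same run or in different runs. Suppose their windows of input states agree entrywise within $\varepsilon$. Suppose that in each head some keys of the first position are matched one-to-one with keys of the second, so that:*

- *matched keys have input states within $\varepsilon$ and relative phases $(i-j)\omega$ within $\varepsilon$;*
- *on each side, the unmatched keys have total weight at most $\varepsilon$.*

*Then the two output states are within $G\varepsilon$.*

*Proof.* We may assume $\varepsilon<1$, since states are bounded by $\Lambda$. Dropping the unmatched keys and renormalizing moves each head output by at most $2\Lambda\varepsilon$. Matched scores and matched values differ by at most $\Lambda\varepsilon$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, so the head outputs differ by at most $4\Lambda\varepsilon+2\Lambda^2\varepsilon+\Lambda\varepsilon\le5\Lambda^2\varepsilon$. Applying $F_\ell$ costs another factor $\Lambda$. ∎

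Call position $j$ *$(\ell,M)$-crowded* if, for each $k<\ell$, at least $M$ positions $j'<j$ satisfy

$$\|h_{j'}^k-h_j^k\|\le3/\Lambda\quad\text{and}\quad\|(j-j')\omega\|_{\mathbb T}\le3/\Lambda.$$

In layer $k+1$, any query scores $j$ and such a $j'$ within $3$ of each other. So $j$ receives weight at most $e^3/M<21/M$ from every query in layers $1,\dots,\ell$.

Call an interval $I$ *$\ell$-calm* if all its positions are $(\ell,21|I|/\eta)$-crowded. Every query in layers $1,\dots,\ell$ then gives $I$ total weight at most $\eta$. Every interval is $0$-calm. Calmness passes to subintervals and to smaller $\ell$, and it does not depend on the tokens after $I$.

**Lemma A.2 (Alike positions).** *Let $\ell W<a<b$. Suppose that $x_{a-k}=x_{b-k}$ for $0\le k\le\ell W$, that $\|(b-a)\omega\|_{\mathbb T}\le\eta$, and that $(a-\ell W,b]$ is $\ell$-calm. Then $\|h_a^\ell-h_b^\ell\|\le G^\ell\eta$.*

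*Proof.* For $\ell=0$ the states are equal. For $\ell\ge1$, apply induction to the pairs $(a-w,b-w)$ with $0\le w\le W$. This shows that the windows agree within $G^{\ell-1}\eta$. Match each key $j\le a$ with itself. The unmatched keys $(a,b]$ have weight at most $\eta$, so Lemma A.1 applies. ∎

**Lemma A.3 (Cutting).** *Let $r\le a<b<|x|$. Suppose that the $r$ tokens ending at $a$ and at $b$ agree, that $\|(b-a)\omega\|_{\mathbb T}\le\eta$, and that $(a-r,b]$ is $L$-calm. Then deleting $x_{a+1}\cdots x_b$ changes the last output by at most $1/4$.*

*Proof.* States up to $a$ are unchanged. Pair each $i>b$ with position $i-(b-a)$ of the shorter prompt. We show by induction that paired states at layer $\ell$ are within $G^\ell\eta$. They are equal at layer $0$.

In the two windows, corresponding entries are either paired, or are $b-k$ and $a-k$ with $0\le k<W$. They agree within $G^{\ell-1}\eta$, by induction in the first case and by Lemma A.2 in the second. Match keys $j\le a$ with themselves and keys $j>b$ with their partners. Relative phases change by at most $\eta$, and the unmatched keys $(a,b]$ have weight at most $\eta$. Lemma A.1 completes the induction, and (1) gives the claim. ∎

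When a model solves a task, outputs within $1/4$ of each other correspond to the same answer. We use this without further comment.

We also use the following pigeonhole fact. The torus splits into $\lceil1/\delta\rceil^\nu$ cubes of side at most $\delta$. So for any point $\alpha$ of the torus:

**(P)** *At least $(n+1)/\lceil1/\delta\rceil^\nu$ of the integers $0,\dots,n$ have all their pairwise differences $k$ satisfying $\|k\alpha\|_{\mathbb T}\le\delta$.*

## B Proof of Theorem 3.1

### B.1 Proof of Theorem, Part 1: The Background Is Calm

Let $P=\lfloor N/D^{3L+3}\rfloor$ and $P_\ell=D^{3(L+1-\ell)}P$ for $1\le\ell\le L+1$. The hypotheses give

$$P\ge\max\big(\sqrt N/2,\;D^{3L+3}\big),\qquad P_1\le N/D^3\le N/(8L).$$

**Claim.** *For $1\le\ell\le L$, the following hold in the run on $x$.*

1. *Every position $j>\ell N/(2L)$ has at least $P_\ell/D$ earlier alike positions $j'$ with $\|h_{j'}^{\ell-1}-h_j^{\ell-1}\|\le1/\Lambda$.*
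2. *Every interval of at most $2P_{\ell+1}$ positions beyond $\ell N/(2L)$ is $\ell$-calm.*

We use induction on $\ell$. Recurrence supplies at least $P_\ell/D$ alike positions $j'\in[j-P_\ell,j)$. The interval $(j'-r,j]$ has at most $2P_\ell$ positions and lies beyond $(\ell-1)N/(2L)$. It is therefore $(\ell-1)$-calm. Lemma A.2 and (1) give statement 1.

Together with the earlier layers, this shows that $j$ is $(\ell,P_\ell/D)$-crowded. Statement 2 follows because $42P_{\ell+1}/\eta\le42P_\ell/D^2\le P_\ell/D$. This proves the claim. In particular,

$$\text{in }x\text{, every interval of at most }2P\text{ positions beyond }N/2\text{ is }L\text{-calm.}\tag{2}$$

The zone $Z$ is one such interval.

### B.2 Proof of Theorem, Part 2: The First Token to Notice

From now on, we allow each head in the run on $x'$ to mask any subset of $Z$.

Let $Z_\ell=[t,t+s-1+\ell W]$ and $\Delta_\ell=\max_{i\notin Z_\ell}\|h_i'^{\,\ell}-h_i^\ell\|$. Then $\Delta_0=0$, and by hypothesis some $\Delta_k\ge1/\Lambda\ge\varepsilon_k$. Let $\ell$ be the first layer with $\Delta_\ell\ge\varepsilon_\ell$, and put $\varepsilon=\varepsilon_{\ell-1}$. Choose a position $i_0$ attaining $\Delta_\ell$, and let $\tau=h_{i_0}'^{\,\ell}-h_{i_0}^\ell$. Then

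$$\Delta_{\ell-1}<\varepsilon,\qquad\|\tau\|\ge400G\varepsilon\ge1/D,\qquad\Lambda\varepsilon\le1/400,\qquad4\eta\le\varepsilon.$$

By causality, $i_0$ lies after $Z_\ell$. Its window therefore avoids $Z_{\ell-1}$.

Compare the two runs at $i_0$, matching the unmasked keys outside $Z_{\ell-1}$ with themselves. In $x$, the unmatched keys lie in $Z$ and have weight at most $\eta$. If every head gave $Z_{\ell-1}$ weight at most $\varepsilon$ in $x'$, Lemma A.1 would give $\|\tau\|\le G\varepsilon$, which is false. So some head and some unmasked $j\in Z_{\ell-1}$ satisfy

$$A'_{i_0j}>\varepsilon/D.\tag{3}$$

### B.3 Proof of Theorem, Part 3: 'Catch, Tag, Release'

If $i_0\le5N/2$, let $J$ be the positions in $(i_0,i_0+P]$ that are alike to $i_0$. Otherwise, use those in $[i_0-P,i_0)$. In both cases $J$ lies after $Z_\ell$, and $|J|\ge P/D\ge N/D^{3L+5}$.

Fix $i\in J$, and write $\{i,i_0\}=\{a,b\}$ with $a<b$. By (2) and Lemma A.2, in the run on $x$ the input windows of $a$ and $b$ agree within $\varepsilon$, and $\|h_a^\ell-h_b^\ell\|\le\varepsilon$. Both windows avoid $Z_{\ell-1}$, so in $x'$ they agree within $3\varepsilon$.

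Consider query $b$ in any head of layer $\ell$. Its scores on unmasked keys outside $Z_{\ell-1}$ differ between the runs by at most $\Lambda\varepsilon$. Write $A_b(U)$ for the weight it gives to a set $U$. Keeping only the keys outside $Z$ in the denominator, and using (2), we get

$$A'_b\big((a,b]\big)\le e^{2\Lambda\varepsilon}\,\frac{A_b((a,b])}{1-A_b(Z)}\le4\eta\le\varepsilon.\tag{4}$$

**Catch Mechanism.** In $x'$, the queries $i$ and $i_0$ score each unmasked key up to $a$ within $3\Lambda\varepsilon$ of each other. By (4), each of them puts weight at least $1/2$ on these keys. Hence, by (3),

$$A'_{ij}\ge\tfrac12e^{-6\Lambda\varepsilon}A'_{i_0j}\ge\frac{\varepsilon}{4D}\ge D^{-2}.$$

**Tag Mechanism.** Apply Lemma A.1 to $a$ and $b$ in $x'$, matching the unmasked keys up to $a$. By (4), it gives $\|h_a'^{\,\ell}-h_b'^{\,\ell}\|\le3G\varepsilon$. Therefore

$$\|(h_i'^{\,\ell}-h_i^\ell)-\tau\|\le3G\varepsilon+\varepsilon\le\|\tau\|/100.$$

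One layer earlier, the displacement was below $\varepsilon\le\|\tau\|/100$.

**Release Mechanism.** The argument applies to every masked run. Whenever a state outside $Z$ moves by $1/\Lambda$, it produces an unmasked token of $Z$ with load at least $N/D^{3L+7}$. The run described in the theorem has no such token, so no such state moves. ∎

## C Proofs for Section 3.3

**Proof of Proposition 3.2.** Let $\mathcal N=\lceil1/\eta\rceil^\nu$ and $D=\lceil4(r+1)\mathcal N\rho^{-r-1}\rceil=T^{o(1)}$. Fix $P\ge\sqrt N/2$.

Apply (P), keep every $(r+1)$-th of the integers it provides, and subtract the smallest. For large $T$, this gives at least $P/(2(r+1)\mathcal N)$ shifts $k\in[1,P]$ that are at least $r+1$ apart and satisfy $\|k\omega\|_{\mathbb T}\le\eta$.

Fix a position $i$, a direction, and a word in $\Gamma^{r+1}$. The blocks of $r+1$ tokens ending at the shifted positions are disjoint. Each spells the word with conditional probability at least $\rho^{r+1}$ given the earlier blocks. So the number that do dominates a binomial variable of mean at least $2P/D$. By Chernoff's bound, it falls below $P/D$ with probability at most $e^{-P/(4D)}$.

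A union bound over $i$, $P$, the direction and the word leaves a failure probability of at most $18N^2|\Sigma|^{r+1}e^{-\sqrt N/(8D)}=o(1)$. ∎

Recurrence is preserved when $D$ increases. So for an edit of length $T^{o(1)}$, we can meet all the conditions of Theorem 3.1 with $D=T^{o(1)}$.

**Proof of Corollary 3.3.** Enlarge $\Lambda$ if needed so that $\Lambda\to\infty$. Let $x$ be the random string of bits. With probability $1-o(1)$, it is recurrent and, uniformly in $t\in(N,2N]$, its average after $t$ is $\psi(\lambda)+o(1)$, where

$$\lambda=\frac{2N-t}{N},\qquad\psi(\lambda)=\frac{3+\lambda}{4+4\lambda},\qquad\psi'\le-\frac18.$$

The model's output on $x$, which contains no separator, is a single number. It can be within $1/\Lambda+o(1)$ of $\psi(\lambda)$ for only $o(N)$ values of $t$. For every other $t$, writing [SEP] at $t$ moves the last output by at least $1/\Lambda$. Theorem 3.1 then applies. ∎

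The construction of Zhang et al. satisfies the hypothesis of the corollary. Take their parameters to be $b=0$, $d=1$ and $s_{\rm tag}=2\log T$. The second-layer scores are then $(s_{\rm tag}-1)^2+o(1)$ after [SEP] and $o(1)$ elsewhere.

## D Proof of Theorem 4.1

### D.1 Proof of Theorem, Part 1: Finding a Loop

Suppose a tame family solves $f$. For nonempty words, write $u\sim u'$ if $f(uv)=f(u'v)$ for all words $v$, including the empty word. We show that $\sim$ has finitely many classes.

**Claim.** *Let $T$ be large, let $u,u'$ be any words, and let $|v|\ge T/2$. Then there is a shorter nonempty word $v^-$ such that $f(uvw)=f(uv^-w)$ and $f(u'vw)=f(u'v^-w)$ whenever these prompts have length at most $T$.*

Color position $j>r$ of $v$ by the $r+1$ tokens ending there and by the cube of side at most $\eta$ containing $j\omega$. There are $\chi=|\Sigma|^{r+1}\lceil1/\eta\rceil^\nu$ colors. Positions of equal color are alike in both $uv$ and $u'v$. Let $E=\lceil r+1+22\chi/\eta\rceil=T^{o(1)}$.

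Suppose an interval $I$ of $v$ has length at least $En^2$ and is $\ell$-calm in both prompts. Put $M=\lceil21n/\eta\rceil$. Discard the first $r$ positions of $I$, and then the first $M$ remaining positions of each color. By Lemma A.2, all other positions of $I$ are $(\ell+1,M)$-crowded in both prompts. Fewer than $En$ positions were discarded, so some subinterval of length $n$ avoids them. This subinterval is $(\ell+1)$-calm in both prompts.

Start from $v$ without its last token. For large $T$, it is longer than $E^{2^{L+1}}$. After $L$ steps, we obtain an $L$-calm interval of length $E>r+\chi$. Beyond its first $r$ positions, it contains two positions of equal color. Cutting between them by Lemma A.3 proves the claim.

Now let $u$ have large length $n$. Apply the claim with $T=2n$ and empty prefixes. This gives a shorter word $u^-$ with $f(uw)=f(u^-w)$ for all $|w|\le n$.

Suppose some $w$ distinguishes $u$ from $u^-$, and take the shortest one. Then $|w|>n$. The claim with $T=n+|w|$ and prefixes $u,u^-$ shortens $w$ while preserving both answers, a contradiction. Thus every long word is equivalent to a shorter one, and there are finitely many classes.

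### D.2 Proof of Theorem, Part 2: Sinks That Depth Cannot Remove

Suppose that, for some $\delta>0$ and infinitely many $T$, no token beyond position $T/4$ ever has load above $T^{1-\delta}$. We show that $f$ is front-loaded, which proves statement 3.

Let $K$ exceed the number of classes of $\sim$. Any word with at least $K$ copies of $c$ has a prefix $u_1e$, where $u_1$ and $e$ both end in $c$ and $u_1\sim u_1e$. So (F1) and (F2) follow once we prove, for all words $z$ and nonempty words $v$,

$$f(u_1zc)=f(u_1),\qquad f(u_1zcv)=f(u_1zv).\tag{5}$$

Replacing $z$ by $ez$, we may assume that $z$ is nonempty. Put $g=2|e|+|z|+1$, and take one of the above values of $T$ that is sufficiently large.

**Padding.** In the position-free case, let $p=1$ and let $\phi$ be the identity on words. Otherwise, use (P) to choose a positive multiple $p=T^{o(1)}$ of $3r+1$ with $\|p\omega\|_{\mathbb T}\le\eta/(2g)$. Let $\phi$ replace each letter $\sigma$ by the block $\square^r\sigma\square^{p-r-1}$.

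In both cases, the answer at the letter of a block is the answer for the unpadded word up to that letter. Also, the $r+1$ tokens ending at a position depend only on its offset in its block and on that block's letter.

Consider

$$x=\phi(u_1\,e^n\,c^{|z|}\,c\,e^n),\qquad x'=\phi(u_1\,e^n\,z\,c\,e^n),$$

where $n$ is the largest integer with $|x|+p|v|\le T$. Let $y$ be the longest suffix of $\phi(e^nc^{|z|+1}e^n)$ whose length is a multiple of $3$, say $3N$. Then $N\ge T/4$.

The edit runs from the first letter of $z$ to the last, and it starts in the middle third of $y$. Its zone $Z$ lies within the blocks of $z$ and avoids the final $r$ positions of the last one.

**Recurrence.** Any $g$ consecutive blocks of $y$ carry every letter of $e$. Let $P\ge\sqrt N/2$. By (P), at least $PT^{-o(1)}$ integers $k\in[1,P/p-g]$ satisfy $\|kp\omega\|_{\mathbb T}\le\eta/2$.

Fix a position and a direction. For each such $k$, one of the shifts $kp,\dots,(k+g-1)p$ leads to a block with the same letter, and hence to an alike position. Each shift arises from at most $g$ values of $k$. So $y$ is $D$-recurrent for some $D=T^{o(1)}$, and we may take $D\ge\max(1/\eta,gp+r)$.

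Since $N/D^{3L+7}>T^{1-\delta}$, Theorem 3.1 shows that

$$\text{every state outside }Z\text{ moves by less than }1/\Lambda.\tag{6}$$

**First identity.** Apply (6) to the output at the $c$ that follows $z$. It gives $f(u_1e^nzc)=f(u_1e^nc^{|z|+1})$.

In $x$, this $c$ is alike to the last letter of the first $e^n$. By (2) and Lemma A.2, their outputs are within $1/4$. So $f(u_1e^nc^{|z|+1})=f(u_1e^n)$. Since $u_1e^n\sim u_1$, the first identity in (5) follows.

**Second identity.** Let $(a,b]$ be the block of the same $c$. The interval $(a-r,b]$ avoids $Z$ and has at most $D$ positions.

By the claim in Appendix B.1, each of these positions has, for each $k<L$, at least $P_L/D$ earlier alike positions whose layer-$k$ states in $x$ are within $1/\Lambda$ of its own. At most $D$ of them lie in $Z$. By (6), the rest remain within $3/\Lambda$ of it in $x'$. Since $P_L/D-D\ge21D^2$, the interval $(a-r,b]$ is $L$-calm in $x'$.

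Calmness does not depend on later tokens. So Lemma A.3 lets us delete this block from the prompt $\phi(u_1e^nzcv)$, truncated at the last letter of $v$. This gives $f(u_1e^nzcv)=f(u_1e^nzv)$, which is the second identity in (5). ∎

### D.3 Proof of Theorem, Part 3: The Bound $T^{1/L}$

Suppose $f$ satisfies (F1) and (F2) but not (F3). Then there are words $uc$ and $u'c$, each with at least $K$ copies of $c$, that have different answers. Extend both to length $T$ with copies of $c$. The two prompts differ in $O(1)$ positions. By (F2), their answers differ in $T-O(1)$ positions.

Let $U_\ell$ be the set of positions whose layer-$\ell$ states differ by more than $G^\ell\eta$. Then $|U_0|=O(1)$ and $|U_L|\ge T-O(1)$.

By Lemma A.1, a position can enter $U_\ell$ in only two ways. Either its window meets $U_{\ell-1}$, or it gives $U_{\ell-1}$ weight above $\eta$ in some head of one of the two runs. The total weight on $U_{\ell-1}$ over all queries, heads and both runs is at most $2H\mu(T)|U_{\ell-1}|$. Hence

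$$|U_\ell|\le\big(W+1+2H\mu(T)/\eta\big)\,|U_{\ell-1}|.$$

Iterating gives $\mu(T)\ge T^{1/L-o(1)}$. ∎

### D.4 Proof of Theorem, Part 4: Building the Telephone Tree

Let $f$ be front-loaded with constant $K$, and put $B=\log(100T^2)$. Unspecified scores are $0$. Each decoding step below distinguishes finitely many sets whose mutual distances are bounded below independently of $T$. It is therefore carried out by a map of constant gain.

**Layer 1.** Each token gives score $B$ to [BOS] and to all copies of itself. The $k$-th copy puts weight $1/(k+1+\xi)$ on [BOS], where $0\le\xi\le1/100$. It thereby learns $\min(k,K+1)$. Call it *fresh* if $k\le K$. It gives no key more than $1/(k+1)$, so all loads are $O(\log T)$.

**Layers 2 and 3.** Fresh tokens give score $B$ to [BOS] and to fresh tokens. All other queries attend uniformly. There are at most $K|\Sigma|$ fresh tokens, so loads are again $O(\log T)$.

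In layer 2, the weight on [BOS] tells each fresh token its rank among the fresh tokens. In layer 3, the value of a fresh token is the one-hot code of its rank and letter, and all other values are zero. Each coordinate received by a fresh token is either $0$ or at least $1/(K|\Sigma|+2)$. So it learns the word formed by the fresh tokens up to itself. By (F1), this word determines its answer.

If $f$ is fading, the other tokens answer by (F3). Adding idle layers with uniform attention proves statement 1.

**Relay layers.** By (F2), it remains to pass the answer at the $K$-th copy of each $c$ to all later copies. Let $m=L-3$ and $q=\lceil T^{1/m}\rceil$. The *group* of $c$ consists of its copies from the $K$-th onward. All remaining tokens form one more group.

Each token stores a vector $\pi$ indexed by the possible answers. Initially, the $K$-th copy of each letter stores the one-hot code of its answer, and all other tokens store $0$. Define two clipped linear ramps:

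- The value $V(\pi)$ acts on each coordinate, rising from $0$ at $0.1$ to $1$ at $0.2$.
- The boost $\beta(\pi)$ rises from $0$ to $1$ as the largest coordinate of $\pi$ goes from $0.2$ to $0.3$.

Each of the $m$ relay layers uses the score

$$B\cdot\mathbf 1[i\text{ and }j\text{ are in the same group}]+\beta(\pi_j)\log q,$$

and replaces $\pi_i$ by the head output. Keys outside the query's group receive total weight at most $1/100$.

We claim that after $k$ relay layers, two things hold in the group of $c$. Every wrong coordinate is at most $0.01$, and the first $q^k$ members have correct coordinate at least $0.3$. Both hold for $k=0$.

Assume they hold for $k$. Then the members' values vanish on wrong coordinates, which preserves the first assertion. Every member with a positive boost has exactly the correct one-hot value.

Consider the $n$-th member, where $n\le q^{k+1}$. In units of $e^B$, the boosted members it sees have total exponentiated score at least $q\min(n,q^k)\ge n$. The unboosted members have total at most $n$. So its correct coordinate becomes at least $0.99/2\ge0.3$, which proves the claim.

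Since $q^m\ge T$, every member can decode its answer in the last layer. The $n$-th member of any group gives each key weight at most $q/n$. All loads are therefore $O(q\log T)$, and the gain is $O(\log T)$. ∎

## E Proof of Theorem 5.1

**Lower bound.** Let $\sigma_1,\dots,\sigma_k$ cause $k$ successive state changes from the initial state, and let $N=\lfloor T/(3k)\rfloor$. Concatenate the passages $\square^{2N-1}\sigma_a\square^N$ for $a=1,\dots,k$.

The prefix ending with passage $a$ is a one-token edit of a prompt ending in $\square^{3N}$, and the edit changes the last answer. A constant passage is recurrent, by Proposition 3.2 with $\rho=1$. Theorem 3.1 gives a token of load $T^{1-o(1)}$ at $\sigma_a$ or at most $r$ positions after it. By causality, extending the prompt cannot lower this load. For large $T$, the $k$ tokens are distinct.

**Upper bound.** Number the reachable states so that the initial state is $0$ and transitions never decrease. Write $\delta$ for the transition function. Each token $i$ stores a state $\gamma_i$, initially $0$.

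We run one stage for each state $a$, in increasing order, with the following invariant. Before stage $a$, the stored $\gamma_i$ is the first state numbered at least $a$ in the run on $x_1\cdots x_{i-1}$. If there is no such state, it is the last state of that run.

Call $i$ a *candidate* if $\gamma_i=a$ and $\delta(a,x_i)\ne a$. The first candidate $t$, if there is one, is where the run leaves $a$. A stage has two layers, with $B$ as in Appendix D.4.

1. Candidates give score $B$ to [BOS] and to candidates, while other queries attend uniformly. The weight on [BOS] tells a candidate whether it is the first. The $n$-th candidate gives each key at most $1/(n+1)$, so all loads are $O(\log T)$.
2. Every query gives score $B$ to $t$, whose value is the one-hot code of $\delta(a,x_t)$. All other scores and values are zero. Each token after $t$ receives this code with weight at least $0.99$ and stores it as $\gamma_i$. Every key other than $t$ receives at most $1/(i+1)$ from query $i$, so its load is $O(\log T)$.

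The invariant is preserved. After the last stage, $\gamma_i$ is the state before token $i$, and the model outputs $\delta(\gamma_i,x_i)$. The only tokens exempt from the $O(\log T)$ bound are those where the state changes. ∎

## F Limitations

**Scale.** The results are asymptotic. The lengths required by the proofs far exceed those of current models, and the exponents have not been optimized.

**Sink strength.** We force a sink score of $T^{-o(1)}$, or $1/\operatorname{polylog}T$ at polylogarithmic gain. Uniform attention gives a mid-sequence token a score of order $1/T$. We do not obtain a fixed threshold such as $0.2$, because an MLP can amplify a weaker sink.

**Architectures.** Learned absolute position embeddings, ALiBi and recurrent layers are not covered. With rotary encodings or windows, Theorem 3.1 holds in full, but the third case of Theorem 4.1 is proved only for tasks with a filler. In the second case, the upper and lower bounds differ by three layers.

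**Training.** The lower bounds apply to every tame solution, however it was found. They do not show that training finds one.
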